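# A Dichotomy for Clausal Entailment from Multi-Agent Epistemic Schemata

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning about the knowledge of several agents is intractable, so epistemic planners depend on tractable fragments and on knowledge compilation. We classify the fragments that are given by finitely many schemata. Fix finitely many agents and a finite set $\Gamma$ of epistemic formulas of any depth. Knowledge bases are conjunctions of instances of $\Gamma$, obtained by substituting variables for variables. Queries are separability-based clauses over a finite propositional base that includes literals and equivalences between variables. We prove that entailment is either in $\mathbf P$ or $\mathbf{coNP}$-complete. In the second case no polynomial-size compilation exists unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. The two cases are separated by a semantic criterion: at every nesting of agents, statements of ignorance must be logically separable, and the definable propositional relations must lie in one Schaefer class. For positive schemata, the criterion is decidable and amounts to a nested Horn form. The dichotomy holds for $\mathsf K_n$ and $\mathsf{KD}_n$, and with alternating queries for $\mathsf{K45}_n$ and $\mathsf{KD45}_n$.

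## 1 Introduction

An agent that plans among other agents must keep track of what they know, including what they know about each other. Entailment in the standard logics for this task is $\mathbf{PSPACE}$-complete (Halpern and Moses 1992). Multi-agent epistemic planning (MAEP) therefore needs knowledge bases (KBs) that are cheap to update and to query.

Knowledge compilation addresses this need by translating KBs into a tractable language (Darwiche and Marquis 2002). Bienvenu, Fargier, and Marquis (2010) did so for a single agent. For several agents, Fang et al. (2018) introduced the normal form $\mathsf{SDNF}$, based on the logical separability of Levesque (1998). Over a suitable propositional language, it supports bounded conjunction, forgetting, and entailment of separability-based clauses in polynomial time. It does not support unbounded conjunction, so a KB that accumulates observations along a plan may grow exponentially.

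This raises a question about all target languages at once. *Which kinds of epistemic facts can be accumulated without limit while these clausal queries remain tractable?* In propositional logic, the theorem of Schaefer (1978) gives the answer: Horn, dual Horn, bijunctive or affine facts.

In modal logic, several particular tractable fragments are known. They include proper epistemic KBs (Lakemeyer and Lespérance 2012; Muise et al. 2015) and certain modal Horn programs of bounded depth (Nguyen 2000). The closest earlier work is that of Bodirsky and Hils (2012) on set constraints, which correspond to one agent at depth one. They solve Horn-Horn constraints by a two-level propagation and identify one maximal tractable class. Classifications based on Post's lattice restrict the connectives, and allow them to be nested freely (Hemaspaandra, Schnoor, and Schnoor 2010; see Bezhanishvili et al. 2026). We know of no earlier classification of conjunctions of arbitrary modal schemata.

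Our contributions are as follows.

1. We define hereditary separability and state a dichotomy for every finite set of schemata, over every finite base containing literals and equivalences (Section 3).
2. When the criterion fails, we prove that entailment is $\mathbf{coNP}$-complete and, unless $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$, not compilable into any language (Section 4).
3. When it holds, we give a polynomial algorithm. The algorithm cannot assume a Horn syntax, since some tractable schemata have none (Section 5).
4. For positive schemata, we make the criterion syntactic and decidable (Section 6).
5. We obtain tractable extensions of $\mathsf{SDNF}$ in which progression by instances of the schemata grows the KB only additively (Section 7).
6. We extend the dichotomy from $\mathsf K_n$ to $\mathsf{KD}_n$ and, for alternating queries, to $\mathsf{K45}_n$ and $\mathsf{KD45}_n$ (Section 8).

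## 2 The multi-agent modal logic $\mathsf K_n$

**Syntax and semantics.** We fix $n\ge1$ agents. Formulas are built from variables with the Boolean connectives and operators $\Box_i,\Diamond_i$, and have the usual Kripke semantics. The *depth* of a formula is its maximal nesting of modal operators. Until Section 8, the accessibility relations are arbitrary.

**Schemata.** An *instance* of a formula is obtained by replacing its variables with variables, not necessarily distinct. Let $\Gamma$ be a finite set of formulas, called *schemata*. A *$\Gamma$-KB* is a finite conjunction of instances of members of $\Gamma$.

A *base* is a finite set $\Delta$ of propositional formulas containing $p$, $\neg p$ and $p\leftrightarrow q$. We write $\mathcal L_\Delta$ for the set of $\Delta$-KBs. It contains $\top$, the empty conjunction, and $\bot$, written $p\wedge\neg p$.

**Normal forms.** We use the following forms of Fang et al. (2018), with $\mathcal L_\Delta$ as their propositional language.

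**Definition 2.1.** A *$\Delta$-term* is a formula
$$\alpha\wedge\bigwedge_{i\in\mathcal B}\Big(\Box_i\beta_i\wedge\bigwedge_j\Diamond_i\gamma_{ij}\Big),$$
where $\alpha\in\mathcal L_\Delta$, $\mathcal B$ is a set of agents, $\beta_i$ and $\gamma_{ij}$ are disjunctions of $\Delta$-terms, and $\gamma_{ij}\models\beta_i$. A *$\Delta$-clause* is the negation of a $\Delta$-term. The language $\mathsf{SDNF}_\Delta$ consists of the disjunctions of $\Delta$-terms.

A term is satisfiable iff $\alpha$ and all $\gamma_{ij}$ are (Fang et al. 2018, Algorithm 1). We treat $\gamma_{ij}\models\beta_i$ as a promise on inputs. Our hardness reductions satisfy it syntactically.

**Queries.**

**Definition 2.2.** $\mathbf{CE}(\Gamma,\Delta)$ is the problem of deciding whether a given $\Gamma$-KB entails a given $\Delta$-clause. It is *compilable* if every $\Gamma$-KB has an encoding of polynomial length from which one fixed polynomial-time algorithm answers all such queries. The encoding need not be computable.

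The depth of queries is unrestricted.

The *Schaefer operations* are the four ternary Boolean operations $\mathrm{and}$, $\mathrm{or}$, majority and $x\oplus y\oplus z$. An operation *preserves* a relation if the relation is closed under its coordinatewise application. We use two published results.

- Consider a finite set of Boolean relations that includes $\{0\}$ and $\{1\}$. Satisfiability of conjunctions of these relations is in $\mathbf P$ if one Schaefer operation preserves all of them. Otherwise it is $\mathbf{NP}$-complete (Schaefer 1978; Jeavons, Cohen, and Gyssens 1997).
- Satisfiability is $\mathbf{NP}$-complete for CNFs in which every clause is entirely positive or entirely negative (Gold 1978).

## 3 Hereditary separability

We first illustrate the modal source of hardness.

**Example 1.** The KB $\bigwedge_j(\Box_1p_j\vee\Box_1\neg p_j)$ says that agent 1 knows whether each $p_j$ holds. For propositional clauses $C_k$, it is consistent with $\Box_1\top\wedge\bigwedge_k\Diamond_1C_k$ iff $\bigwedge_kC_k$ is satisfiable. So entailment is hard, although the conjuncts of the KB share no variables.

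In this example, two statements of ignorance, $\Diamond_1p$ and $\Diamond_1\neg p$, are each consistent with the KB but are not jointly consistent with it. Such a conflict can also be hidden deep inside other agents' knowledge. We now set up the notions needed to locate it.

### Shapes, types and cells

Let $d$ be the maximal depth in $\Gamma$. A *shape of rank $0$* is a single node. A *shape of rank $h+1$* is a root with, for each agent $i$, a set of shapes of rank $h$ attached as *$i$-children*. Every world has exactly one shape of each rank, whose $i$-children are the shapes of its $i$-successors. There are finitely many shapes of rank $d$. Fix one, $\Sigma$, and let $\pi,\sigma,\tau$ range over its nodes.

**Definition 3.1.** A *type at $\pi$ over* a finite set $X$ of variables is a pair $u=(v(u),S(u))$. Here $v(u)$ is a valuation of $X$, and the *successor set* $S(u)$ is the disjoint union of nonempty sets $S_\sigma(u)$ of types at $\sigma$ over $X$, one for each child $\sigma$ of $\pi$.

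A *pointed type* $N$ consists of a type $\bar N$ and, for each child $\sigma$, a pointed type $N_\sigma$ with $\bar N_\sigma\in S_\sigma(\bar N)$. We call $N$ a *pointing* of $\bar N$, and $N_\sigma$ its *$\sigma$-branch*.

We write $v(N)$ and $S(N)$ for the components of $\bar N$. By iterating branches, $N_\tau$ is defined at every descendant $\tau$. The projection to $Y\subseteq X$, written $u|Y$ or $N|Y$, restricts all valuations to $Y$. Sets are projected elementwise.

Each world of shape $\Sigma$ has a root type, and every root type belongs to some world. This type determines the truth of all formulas over $X$ of depth at most $d$.

**Lemma 3.1.**

1. If $u|Y=\bar N$, then $u$ has a pointing that projects to $N$.
2. Two pointed types at $\pi$, over $X$ and $Y$, that agree on $X\cap Y$ are projections of one pointed type over $X\cup Y$.
3. Let $N^1,N^2$ be pointed root types over disjoint sets $V_1,V_2$. Let $J$ be a pointed type over $V_1\cup V_2$ with $J|V_k=N^k_\pi$ for $k=1,2$. Then some $N$ satisfies $N|V_k=N^k$ for $k=1,2$ and $N_\pi=J$.

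*Proof.* For (1), lift each branch by induction. For (2), unite the two valuations and inductively combine every pair of successors that agree on $X\cap Y$. Combine the branches in the same way and include them among the successors. There is only one pointed type over $\emptyset$, so (2) always applies to disjoint sets. For (3), move upwards from $\pi$. At each ancestor apply (2), then add the pointed type already built as a successor and make it the branch. ∎

Cells are the counterpart of terms on a fixed shape.

**Definition 3.2.** A *cell* $c$ at $\pi$ consists of a formula $\alpha_c\in\mathcal L_\Delta$, a list of *subcells*, which are cells at children of $\pi$, and a list of *demands*. A demand is a set of subcells located at children of a single agent. The set $[c]$ consists of the types $u$ such that:

- $v(u)\models\alpha_c$;
- every successor of $u$ lies in $[c']$ for some subcell $c'$;
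- every demand contains a subcell $c'$ such that $[c']$ meets $S(u)$.

**Lemma 3.2.**

1. A root cell $c$ translates in polynomial time into a $\Delta$-term that holds exactly at the worlds of shape $\Sigma$ with type in $[c]$.
2. Suppose that satisfiability for $\mathcal L_\Delta$ is in $\mathbf P$. From a $\Delta$-term $t$ one can compute in polynomial time a root cell $c_\Sigma$ for each shape, such that $[c_\Sigma]$ is the set of types of the worlds of shape $\Sigma$ satisfying $t$.

*Proof.* (1) Translate recursively, starting with the conjunct $\alpha_c$. At positive rank, put the disjunction of all subcells at $i$-children under $\Box_i$. Add a diamond for each child, containing the disjunction of the subcells at that child, and a diamond for each demand. Empty disjunctions and empty demands become $\bot$. The size is polynomial because $d$ is fixed.

(2) At rank $0$, translate a term to its propositional part if the term is satisfiable, and to $\bot$ otherwise. At positive rank, keep the propositional part. The subcells at an $i$-child are the translations of the disjuncts of $\beta_i$ and of all $\gamma_{ij}$, with $\beta_i=\top$ for $i\notin\mathcal B$. Each $\gamma_{ij}$ yields the demand consisting of the translations of its disjuncts at all $i$-children.

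A world satisfying the term has its type in the cell. Conversely, a type in the cell is realized by induction: create one successor for each pair of a successor type and a subcell containing it. At rank $0$, take a tree model of the term and reset its root valuation. ∎

### Definable sets and the main theorem

**Definition 3.3.** A *pattern* $P$ at $\pi$ over $V$ consists of:

- a formula $\alpha\in\mathcal L_\Delta$ over $V$;
- a set $B$ of types over $V$ at the children of $\pi$, called its *box*;
- a set of *demands*, each a set of types over $V$ at children of a single agent;
- a pattern $P_\sigma$ at each child $\sigma$.

A pointed type $N$ *matches* $P$ if $v(N)\models\alpha$, $S(N)\subseteq B$, $S(N)$ meets every demand, and each $N_\sigma$ matches $P_\sigma$. We require of every pattern that
$$\bar K\in B\quad\text{whenever }K\text{ matches some }P_\sigma.\tag{$*$}$$

A *gadget* is a pair $(\phi,P)$ of a $\Gamma$-KB and a root pattern over a finite set $V$. Its *solutions* are the matches $N$ of $P$ with $\bar N\models\phi$. A set is *definable at $\pi$* if it has the form $\{N_\pi|X: N\text{ a solution}\}$ for some gadget and some $X\subseteq V$.

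A pattern thus follows one distinguished world at each node. Only $\mathcal L_\Delta$ may be asserted of the valuations of these worlds, and $(*)$ prevents the box from restricting them further. All other alternatives may be listed explicitly. For a set $D$ of pointed types, put
$$U(D)=\bigcup_{N\in D}S(N),\qquad \mathrm{val}(D)=\{v(N):N\in D\}.$$

**Definition 3.4.** The pair $(\Gamma,\Delta)$ is:

- *hereditarily separable* if, for every shape, every definable $D$ and all $w,w'\in U(D)$, some member of $D$ has both $w$ and $w'$ as successors;
- *hereditarily Schaefer* if, for every shape and node $\pi$, one Schaefer operation preserves $\mathrm{val}(D)$ for all $D$ definable at $\pi$.

The first condition says that statements $\Diamond_i\gamma$ are jointly consistent with $D$ whenever each is. This is separability in the sense of Levesque (1998), taken relative to $D$. It is closely related to the honesty of Halpern and Moses (1985), and to the independence property of disjunctive constraints (Cohen et al. 2000; Broxvall, Jonsson, and Renz 2002). In the second condition, different nodes may use different operations.

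**Theorem 3.1.** *Let $\Gamma$ be a finite set of schemata and $\Delta$ a base. If $(\Gamma,\Delta)$ is hereditarily separable and hereditarily Schaefer, then $\mathbf{CE}(\Gamma,\Delta)$ is in $\mathbf P$. Otherwise it is $\mathbf{coNP}$-complete, and it is not compilable unless $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$.*

The proof occupies Sections 4 and 5. We prepare it with two lemmas.

**Lemma 3.3.**

1. The set of matches of a pattern is definable. In particular, the empty set and all singletons are definable.
2. Definable sets are closed under renaming, projection, addition of unconstrained variables, and intersection.
3. If $D$ is definable at $\pi$ and $\sigma$ is a child of $\pi$, then $\{N_\sigma:N\in D\}$ is definable at $\sigma$.
4. Let $D$ be definable at a child $\sigma$ of $\pi$, and let $B$ be any set of types at $\sigma$ that contains $\bar K$ for all $K\in D$. Then $\{N:N_\sigma\in D,\ S_\sigma(N)\subseteq B\}$ is definable at $\pi$.

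*Proof.* A pattern extends to more variables by taking preimages. It extends to the root by imposing no condition at the other nodes. Two patterns are conjoined by conjoining their formulas, intersecting their boxes and collecting their demands, at every node. These operations preserve $(*)$.

(1) Use the empty KB. For a singleton $\{N\}$, fix $v(N)$ by literals, take $S(N)$ as the box, demand each of its members, and continue along the branches.

(2) Renaming and projection are immediate. Unconstrained variables are added by Lemma 3.1(2,3). For intersection, take two gadgets on disjoint variables that define the two sets on $X$ and on a copy $X'$. Let $\mathit{Eq}$ be the pattern requiring $x\leftrightarrow x'$, for all $x\in X$, in every valuation occurring in a type. Conjoin the two gadgets with $\mathit{Eq}$ at $\pi$. Every solution yields a member of both sets. Conversely, given solutions that yield the same member, combine their parts at $\pi$ over $X=X'$ by Lemma 3.1(2), and then apply Lemma 3.1(3).

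(4) Let $G$ define $D$ on a copy $X'$ of $X$, using variables disjoint from $X$. Conjoin its pattern with $\mathit{Eq}$ at $\sigma$, obtaining $P$. In the box at $\pi$, retain a type $w$ at $\sigma$ only if $w|X\in B$ or some pointing of $w$ matches $P_\sigma$. This preserves $(*)$.

Let $N$ be a solution of the new gadget. Then $N_\sigma|X\in D$. Suppose that $w\in S_\sigma(N_\pi)$ has a pointing $K$ matching $P_\sigma$. Replacing the branch $N_\sigma$ by $K$ leaves $\bar N$ unchanged and gives another solution of $G$. Hence $K|X\in D$, and so $w|X\in B$. It follows that $S_\sigma(N_\pi)|X\subseteq B$.

Conversely, let $K$ lie in the stated set. Extend $K$ to a pointed root type over $X$, and take a solution of $G$ yielding $K_\sigma$. Copy the values of $X'$ to $X$ in the part of this solution at $\sigma$. Lemma 3.1(3), applied at $\sigma$, gives a solution of the new gadget yielding $K$. ∎

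Call a member $N$ of $D$ *full* if $S(N)=U(D)$.

**Lemma 3.4.** *Suppose that $(\Gamma,\Delta)$ is hereditarily separable. Then every nonempty definable set has a full member. Moreover, at each node $\pi$ one of the following holds.*

- **(a)** *For every definable $D$, each valuation in $\mathrm{val}(D)$ belongs to a full member.*
- **(b)** *There is $b\in\{0,1\}$ such that every nonempty definable $D$ has a full member that assigns $b$ to each variable taking the value $b$ somewhere in $\mathrm{val}(D)$.*

*Proof.* Restricting $D$ to the members with a given successor $w\in U(D)$ yields a definable set. By separability, this does not change $U(D)$. Doing so for each $w$ in turn leaves a nonempty set of full members.

Suppose that (a) fails for a set $D_0$ and a valuation $v$. Fix the variables to their values in $v$, one at a time. By the first paragraph, some step removes an element from the union of the successor sets. So there are a definable set $E$, a variable $z$, a value $b$ and a type $w\in U(E)$ such that:

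- every member of $E$ with successor $w$ has $z=b$;
- some member of $E$ has $z=1-b$.

Now let $D$ be nonempty and definable over $X$. For each $x\in X$, take a copy $(E_x,z_x,w_x)$ on fresh variables. Let $D'$ consist of the pointed types that project into $D$ and into every $E_x$, and whose own valuation satisfies all $x\leftrightarrow z_x$. This set is definable. By Lemma 3.1(2), every $N\in D$ extends to a member of $D'$ that has a successor projecting to $w_x$ whenever $v(N)(x)=b$. A full member of $D'$ therefore projects to a member of $D$ as required by (b). ∎

## 4 Intractability

A failure of a disjunction property is a familiar source of hardness, for example in description logics (Lutz and Wolter 2017). The obstacle here is that conjoining many patterns can produce an exponentially large term. We avoid this by letting only one gadget at a time leave its distinguished branch.

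**Proposition 4.1.** *$\mathbf{CE}(\Gamma,\Delta)$ is in $\mathbf{coNP}$. If either condition of Definition 3.4 fails, it is $\mathbf{coNP}$-hard, and it is not compilable unless $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$.*

We first give the construction. Let $\vec P=(P^1,\dots,P^m)$ be patterns at one node over disjoint sets $V_1,\dots,V_m$. The cell $c(\vec P)$ has the conjunction of their formulas as its formula. At each child $\sigma$ it has the following subcells:

- the *main* subcell $c(P^1_\sigma,\dots,P^m_\sigma)$;
- a *side* subcell $\langle j,w\rangle$ for each $j$ and each type $w$ at $\sigma$ in the box of $P^j$. It is defined like the main subcell, with $P^j_\sigma$ replaced by the singleton pattern of a fixed pointing of $w$.

Each main subcell forms a demand on its own. Each demand $\gamma$ of $P^j$ yields the demand consisting of the side subcells $\langle j,w\rangle$ with $w\in\gamma$.

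If the patterns are copies from a fixed finite collection, every cell has $O(m)$ subcells. Since $d$ is fixed, $c(\vec P)$ is then computable in polynomial time. Every type in $[c(\vec P)]$ has a *main pointing*, whose branches lie in the main subcells at all nodes.

**Lemma 4.1.**

1. If $N$ is a main pointing of a type in $[c(\vec P)]$, then $N|V_j$ matches $P^j$ for all $j$.
2. If $N^j$ matches $P^j$ for all $j$, then some type in $[c(\vec P)]$ has a main pointing $N$ with $N|V_j=N^j$ for all $j$.

*Proof.* Both parts are by induction on the rank.

(1) By the induction hypothesis, a successor in $\langle j,w\rangle$ projects to $w$ on $V_j$. A successor in a main subcell, or in a side subcell of another index, projects to a type with a pointing that matches $P^j_\sigma$. By $(*)$, this type lies in the box of $P^j$. So the box and the demands of $P^j$ are respected. The formula holds by construction, and the branches match by induction.

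(2) Unite the valuations. For each $\sigma$, obtain the branch by applying the induction hypothesis to $(N^1_\sigma,\dots,N^m_\sigma)$. For each $j$ and $w\in S_\sigma(N^j)$, obtain one more successor, in $\langle j,w\rangle$, from the same tuple with $N^j_\sigma$ replaced by the fixed pointing of $w$. These successors project on $V_j$ to exactly $S(N^j)$. ∎

We will add conjuncts or demands to the main cell at one node $\pi$. Part (1) remains true after such a change. The type built in part (2) remains in the root cell provided that $N_\pi$ meets the additions, because all successors other than the branches were placed in side subcells.

*Proof of Proposition 4.1.* For membership, suppose that a KB $\phi$ and a term $t$ have a common model. Select a tree from its unravelling, assigning to each selected world a subterm of $t$ that it satisfies. Keep one successor for each diamond of that subterm. At distance less than $d$ from the root, also keep a witness for each modal subformula of $\phi$ that needs one. Polynomially many worlds lie within distance $d$, and each world at distance $d$ has at most $|t|$ descendants. This gives a model of $\phi\wedge t$ of polynomial size.

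For hardness, by Lemma 3.2(1) it suffices to show that deciding whether a root cell contains a type satisfying a KB is $\mathbf{NP}$-hard.

**Case 1.** Separability fails for $D$ at $\pi$, with types $w,w'$. Take a CNF over $x_1,\dots,x_m$ whose clauses are each positive or negative. Use $m$ disjoint copies of the gadget for $D$, conjoin their KBs, and form $c(\vec P)$. For each positive clause, add a demand to the main cell at $\pi$. It consists of all $\langle j,\tilde w\rangle$ such that $x_j$ occurs in the clause and $\tilde w$ projects to the $j$-th copy of $w$. Treat the negative clauses in the same way, with $w'$.

Given a satisfying assignment, choose for copy $j$ a solution containing $w$ if $x_j$ is true, and one containing $w'$ otherwise. Lemma 4.1(2) gives a type that satisfies the KB and meets the new demands. Conversely, such a type yields a solution of every copy by Lemma 4.1(1). Make $x_j$ true iff this solution contains $w$. No solution contains both $w$ and $w'$, so all clauses hold.

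**Case 2.** The Schaefer condition fails at $\pi$. For each Schaefer operation, choose a definable set whose valuations it does not preserve. Add definable sets for $\{0\}$ and $\{1\}$. These six sets are nonempty, and their valuations give an $\mathbf{NP}$-complete satisfiability problem.

For an instance with $m$ constraints, take $m$ disjoint copies of each of the six gadgets, and assign each constraint its own copy. In the main cell at $\pi$, conjoin equivalences between the variables that represent the same variable of the instance. By Lemma 4.1, the resulting cell contains a type satisfying the conjoined KBs iff the instance is satisfiable.

In both cases the KB depends only on $m$. As in the argument of Selman and Kautz (1996), its compiled form would be polynomial advice for an $\mathbf{NP}$-complete problem. ∎

## 5 Tractability

Throughout this section, both conditions of Definition 3.4 hold.

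**Proposition 5.1.** *$\mathbf{CE}(\Gamma,\Delta)$ is in $\mathbf P$.*

We add the conjuncts of the KB one at a time, as Bulatov and Dalmau (2006) do for Mal'tsev constraints. We maintain the exact projections of the current set of types to all small sets of variables. The main work is to intersect two sets represented in this way.

### Tame sets

Each formula of $\Delta$ defines the valuations of a definable set. So satisfiability for $\mathcal L_\Delta$ is in $\mathbf P$. By Lemma 3.2(2), it suffices to decide, for a fixed shape, whether a root cell $c_0$ contains a type satisfying a KB $\phi$. Let $r$ bound the number of variables of each formula in $\Gamma\cup\Delta$.

For every cell $c$ occurring in $c_0$, introduce a fresh *selector* variable $z_c$. Conjoin to $\alpha_c$ the literal $z_c$, and $\neg z_{c'}$ for all other cells $c'$ at the same node. The answer is unchanged, since a successor lying in several subcells can be replaced by one copy for each. Let $X$ be the set of all variables, and let $\Omega_\pi$ be the union of the sets $[c]$ over the cells at $\pi$. This union is now disjoint.

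A *route* $s$ at $\pi$ consists of a cell at $\pi$ and, for each child $\sigma$, a route $s_\sigma$ starting at one of its subcells. There are polynomially many routes. The set $\mathrm{sel}(s)$ of the selectors of a route has at most $|\Sigma|$ elements. A pointed type *follows* $s$ if, at every node, the selector chosen by $s$ is true on the corresponding branch. Each pointing of a type in $\Omega_\pi$ follows exactly one route. The pointings of types in $\Omega_\pi$ that follow $s$ are the matches of a pattern, which is read off the cells of $s$.

For $A\subseteq\Omega_\pi$ and a pointed type $a$ over $Z\subseteq X$, define the *fibre*
$$A[s,a]=\{N:\bar N\in A,\ N\text{ follows }s,\ N|Z=a\}.$$

**Definition 5.1.** A set $A\subseteq\Omega_\pi$ is *$Z$-tame* if:

- **(T1)** $A[s,a]$ is definable for every route $s$ and every pointed type $a$ over $Z$;
- **(T2)** a type $u\in\Omega_\pi$ lies in $A$ whenever $u|(Y\cup Z)\in A|(Y\cup Z)$ for all $Y\subseteq X$ with $|Y|\le r$.

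The *$Z$-table* of $A$ lists the sets $A|(Y\cup Z)$ for all $Y$ with $|Y|\le k_\pi$, where $k_\pi=(r+|\Sigma|)(\mathrm{rank}(\pi)+1)$.

A $Z$-tame set is $Z'$-tame for every $Z'\supseteq Z$, by Lemma 3.3(1,2). Tables have polynomial size when $|Z|$ is bounded.

For a set $W$ of bounded size, $[c]|W$ is computable in polynomial time by recursion on cells. Indeed, $u\in[c]|W$ iff $v(u)$ is consistent with $\alpha_c$, each successor of $u$ lies in $[c']|W$ for some subcell $c'$, and each demand contains a subcell $c'$ such that $[c']|W$ meets $S(u)$.

### Intersecting tame sets

**Lemma 5.1.** *For each node $\pi$ and constant $k$, the following task is solvable in polynomial time. Given $Z_1,Z_2\subseteq Z$ with $|Z|\le k$, and the $Z_j$-tables of $Z_j$-tame sets $A_j\subseteq\Omega_\pi$ for $j=1,2$, compute $(A_1\cap A_2)|Z$.*

*Proof.* We use induction on the rank of $\pi$, for all $k$ simultaneously. For each route $s$, put $Z^+=Z\cup\mathrm{sel}(s)$. For each pointed type $a$ over $Z^+$ that follows $s$, we run a test with two properties.

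- *Completeness:* it accepts if $(A_1\cap A_2)[s,a]\neq\emptyset$.
- *Soundness:* it accepts only if $\bar a\in(A_1\cap A_2)|Z^+$.

The required set then consists of the types $\bar a|Z$ for the accepted $a$.

**The state.** Fix $s$ and $a$, and let $c$ be the cell of $s$ at $\pi$. The test maintains a partial valuation $\lambda$, initially $v(a)$. For each child $\sigma$, it also maintains the table of a $Z^+$-tame set $F_\sigma$ of candidate successors.

Initially, $F_\sigma$ consists of the types at $\sigma$ that lie in a subcell of $c$ and project into $S_\sigma(a)$. Its nonempty fibres are fibres of $\Omega_\sigma$, which gives (T1). Property (T2) follows by inspecting $Z^+$ and one selector. Its table is computed by the recursion on cells above. Write $F=\bigcup_\sigma F_\sigma$ and $F^\bullet_\sigma=F_\sigma[s_\sigma,a_\sigma]$.

For $A=A_j$, put $Z_A=Z_j\cup\mathrm{sel}(s)$. A *window* is a choice of $A=A_j$ and a set $W=Y\cup Z_A$ with $|Y|\le r$. Its *local set* $L$ consists of the pointed types $N$ over $W$ such that:

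1. $\bar N\in A|W$ and $N|Z_A=a|Z_A$;
2. $v(N)$ agrees with $\lambda$;
3. $S_\sigma(N)\subseteq F_\sigma|W$ and $N_\sigma\in F^\bullet_\sigma|W$ for all children $\sigma$.

By Lemma 3.1(1), condition 1 describes $A[s,a|Z_A]\,|\,W$, and $L$ is computable from the tables. The set $L$ is definable by Lemma 3.3, with part (4) accounting for condition 3. Finally, let
$$H_\sigma=\bigcup\{S_\sigma(u):u\in A\text{ and }u|W\text{ has a pointing in }L\}.$$

> **Algorithm 1: the test for $s$ and $a$**
>
> While some window allows one of the following steps, perform the first step that it allows.
>
> 1. If $L=\emptyset$, reject.
> 2. If a variable of $W$ outside the domain of $\lambda$ is constant on $\mathrm{val}(L)$, add its value to $\lambda$.
> 3. If $U(L)\ne F|W$, replace every $F_\sigma$ by $F_\sigma\cap H_\sigma$.
>
> Then accept iff all of the following hold.
>
> - (A1) $F|Z^+=S(a)$.
> - (A2) Every demand of $c$ contains a subcell $c'$ such that $[c']$ meets $F$.
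> - (A3) Some valuation of $X$ restricts, in every window, to the valuation of a full member of $L$.

**Claim.** *If $L\neq\emptyset$, then $H_\sigma$ is $W$-tame and $F_\sigma\cap H_\sigma$ is $Z^+$-tame.*

The set $\{N\in A[s,a|Z_A]:N|W\in L\}$ is definable. By Lemma 3.1(1), its underlying types are exactly the types $u$ in the definition of $H_\sigma$, and it is nonempty. Let $N^*$ be a full member. Then $H_\sigma=S_\sigma(N^*)$.

*(T2) for both sets.* Suppose that $w\in\Omega_\sigma$ projects into $H_\sigma|W$, and into $H_\sigma|(Y'\cup Z_A)$ for every $Y'$ with $|Y'|\le r$. Taking for $Y'$ the selector of the cell of $w$ shows that $w$ lies in a subcell of $c$. Add $w$ to the successors of $\bar N^*$. The result lies in $[c]$, and its projections to $W$ and to all $Y'\cup Z_A$ are unchanged. It lies in $A$ by (T2), and hence $w\in H_\sigma$. This proves (T2) for $H_\sigma$. Since $Z_A\subseteq Z^+$, $W\subseteq Y\cup Z^+$, and $F_\sigma$ satisfies (T2), it also proves (T2) for $F_\sigma\cap H_\sigma$.

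*(T1) for $H_\sigma$.* Let $H_\sigma[s',a']$ be a nonempty fibre, with $a'$ over $W$. Obtain $s''$ from $s$ by replacing $s_\sigma$ with $s'$. Obtain $a''$ from $N^*|W$ by replacing its $\sigma$-branch with $a'$. Then
$$H_\sigma[s',a']=\{N_\sigma:N\in A[s'',a'']\}.$$
For the inclusion from left to right, replace the $\sigma$-branch of $N^*$ by the given member. For the converse, every $N\in A[s'',a'']$ has $\bar N|W=\bar N^*|W$, so $S_\sigma(N)\subseteq H_\sigma$. The right side is definable because $A$ is $W$-tame.

*(T1) for $F_\sigma\cap H_\sigma$.* Let $(F_\sigma\cap H_\sigma)[s',a']$ be a nonempty fibre, now with $a'$ over $Z^+$. Put $D=F_\sigma[s',a']$, which is definable. Define $s''$ as before, and obtain $a''$ from $a|Z_A$ by replacing its $\sigma$-branch with $a'|Z_A$.

Let $E$ be the set of pointed types over $W$ that satisfy conditions 2 and 3, except that for this $\sigma$ the requirement $N_\sigma\in F^\bullet_\sigma|W$ is replaced by
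$$N_\sigma\in D|W,\qquad\text{and}\qquad \bar K_0\in S_\sigma(N)\text{ for some }K_0\in F^\bullet_\sigma|W.$$
The last requirement is a demand. So $E$ is definable by Lemma 3.3, and so is $J=\{N\in A[s'',a'']:N|W\in E\}$. It remains to show that
$$(F_\sigma\cap H_\sigma)[s',a']=D\cap\{N_\sigma:N\in J\}.$$
If $K$ belongs to the left side, then $K\in D$, and replacing the $\sigma$-branch of $N^*$ by $K$ gives a member of $J$. Conversely, let $N\in J$ with $N_\sigma\in D$. Replacing the $\sigma$-branch of $N|W$ by $K_0$ gives a member of $L$. Hence $\bar N_\sigma\in H_\sigma$. This proves the claim.

**Running time.** The $W$-table of $H_\sigma$ can be read off the table of $A$, because $k_\sigma+r+|\Sigma|=k_\pi$. By the claim and the induction hypothesis, we can compute $(F_\sigma\cap H_\sigma)|(Y'\cup Z^+\cup W)$ for each $Y'$ with $|Y'|\le k_\sigma$. Projecting gives the new $Z^+$-table. So step 3 takes polynomial time, and the size bound on the tables stays the same throughout the loop.

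Step 2 extends $\lambda$. Step 3 strictly shrinks $F|W$ for the chosen window, since afterwards $F|W$ is contained in the old $U(L)$. There are polynomially many windows, and each $F|W$ has bounded size and never grows. Hence the loop makes polynomially many steps.

Conditions (A1) and (A2) are read off the tables. The full members of a definable set form a definable set. So (A3) is a Boolean satisfiability problem of bounded arity whose relations are preserved by one Schaefer operation, and it is solvable in polynomial time. If $\pi$ has no children, no recursive call occurs. This is the base of the induction.

**Soundness.** Let $v$ witness (A3), and put $u=(v,F)$. This is a type by (A1). Step 3 no longer applies, so in every window $u|W$ underlies a full member of $L$. In particular, $u|W\in A|W$ and $v$ extends $\lambda$. With (A1), this gives $u|Z^+=\bar a$.

The variables of each conjunct of $\alpha_c$ lie within some window. In that window $z_c$ is true and $u|W\in\Omega_\pi|W$, so the conjunct holds. With (A2), we get $u\in[c]$. Now (T2) gives $u\in A_1\cap A_2$.

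**Completeness.** Let $N\in(A_1\cap A_2)[s,a]$. Initially, $v(N)$ extends $\lambda$ and $S(N)\subseteq F$. As long as this holds, $N|W\in L$ in every window. So step 1 does not apply, and steps 2 and 3 preserve the invariant. At termination, the invariant gives (A1) and (A2).

For (A3), apply Lemma 3.4 at $\pi$. In case (a), take $v(N)$. In case (b), extend $\lambda$ by giving all remaining variables the value $b$. Step 2 no longer applies, so each of these variables takes the value $b$ in every local set in which it occurs. Hence every local set has a full member with the required valuation. ∎

*Proof of Proposition 5.1.* Let $\phi=\phi_1\wedge\dots\wedge\phi_m$, where $\phi_j$ is an instance of a schema, with variable set $X_j$. Let $A^j$ be the set of types in $[c_0]$ that satisfy $\phi_1\wedge\dots\wedge\phi_j$. Each $A^j$ is $\emptyset$-tame: its fibres are solution sets of gadgets, and (T2) holds because each conjunct has at most $r$ variables.

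The table of $A^0$ is computed by the recursion on cells. To obtain $A^j|Y$, compute $A^{j-1}|(Y\cup X_j)$ by Lemma 5.1 with $A_1=A_2=A^{j-1}$. Keep the types that satisfy $\phi_j$, and project them to $Y$. The last table shows whether $A^m$ is empty. ∎

Propositions 4.1 and 5.1 prove Theorem 3.1.

## 6 Nested Horn schemata

We now give a syntactic condition that implies the criterion. It is exact for *positive* formulas, those built from propositional formulas with $\wedge$, $\vee$ and the operators $\Box_i$.

A *labelling* $g$ of a shape assigns to each node $\pi$ a Schaefer operation $g_\pi$ that preserves the formulas of $\Delta$. We write $\Box_\sigma\psi$ to say that all successors at the child $\sigma$ satisfy $\psi$. On a fixed shape, $\Box_i$ is the conjunction of the $\Box_\sigma$ over the $i$-children.

**Definition 6.1.** A *$g$-Horn formula at $\pi$* is a conjunction of implications
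$$\ell_1\wedge\dots\wedge\ell_h\wedge\Box_{\sigma_1}\psi_1\wedge\dots\wedge\Box_{\sigma_k}\psi_k\ \to\ \eta\qquad(h,k\ge0)$$
in which:

- each $\psi_j$ is an arbitrary property of types at the child $\sigma_j$;
- $\eta$ is a propositional formula preserved by $g_\pi$, possibly $\bot$, or is $\Box_\sigma\chi$ with $\chi$ a $g$-Horn formula at a child $\sigma$;
- the $\ell_j$ are variables if $g_\pi=\mathrm{and}$, and negated variables if $g_\pi=\mathrm{or}$; otherwise $h=0$.

At depth one, with the label $\mathrm{and}$, these formulas include the Horn-Horn constraints of Bodirsky and Hils (2012). Call $\Gamma$ *nested Horn over $\Delta$* if every shape has a labelling $g$ under which each schema is equivalent, on that shape, to a $g$-Horn formula in the same variables. This property is decidable, since up to equivalence there are finitely many candidates.

**Theorem 6.1.** *If $\Gamma$ is nested Horn over $\Delta$, then both conditions of Definition 3.4 hold, and so $\mathbf{CE}(\Gamma,\Delta)$ is in $\mathbf P$. If $\Gamma$ consists of positive formulas and is not nested Horn over $\Delta$, then $\mathbf{CE}(\Gamma,\Delta)$ is $\mathbf{coNP}$-complete.*

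*Proof.* Define a ternary operation $f$ on the pointed types at $\pi$. It applies $g_\pi$ to the three valuations and applies $f$ to the branches. The successors of the result are those of all three arguments, together with the types of the new branches.

By $(*)$, $f$ preserves the matches of every pattern. It also preserves $g$-Horn formulas. If the premise of an implication holds in the result, it holds in all three arguments, and then so does $\eta$. A propositional $\eta$ is preserved by $g_\pi$. For $\eta=\Box_\sigma\chi$, the old successors satisfy $\chi$, and the new one does by induction. Since $f$ commutes with projections and with taking branches, it preserves every definable set. This gives both conditions.

For the second statement, let $\Gamma$ be positive and assume both conditions. By Theorem 3.1, it suffices to show that $\Gamma$ is nested Horn.

Suppose that Lemma 3.4(b) holds at $\pi$ with $b=0$. Let $N,N'$ belong to a definable set, and apply (b) after fixing to $1$ the variables that are true in both. We obtain a member with valuation $v(N)\wedge v(N')$ whose successors include $S(N)\cup S(N')$. So $\mathrm{and}$ preserves every $\mathrm{val}(D)$ at $\pi$, and we set $g_\pi=\mathrm{and}$. If (b) holds with $b=1$ instead, we set $g_\pi=\mathrm{or}$. Otherwise (a) holds, and we use the operation given by the Schaefer condition.

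Write $u\preceq u'$ if $v(u)=v(u')$ and, for every child $\sigma$, each member of $S_\sigma(u)$ is $\preceq$ some member of $S_\sigma(u')$. The types satisfying a positive schema form a downward closed set, and the set of all their pointings is definable. We show by induction on the rank that every set $R$ with these two properties has a $g$-Horn definition.

Let $\alpha$ define the valuations occurring in $R$. For each such valuation $v$, let $R_{v,\sigma}$ be the union of $S_\sigma(u)$ over all $u\in R$ with $v(u)=v$. By the existence of full members, $(v,\bigcup_\sigma R_{v,\sigma})\in R$. Downward closure then gives
$$R=\{u:v(u)\models\alpha\text{ and }S_\sigma(u)\subseteq R_{v(u),\sigma}\text{ for all }\sigma\}.$$
It also shows that each $R_{v,\sigma}$ is downward closed. The pointings of $R_{v,\sigma}$ form a definable set by Lemma 3.3(3). Hence $R_{v,\sigma}$ has a $g$-Horn definition $\chi_{v,\sigma}$.

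In case (a), $R_{v,\sigma}$ does not depend on $v$, and we are done. In case (b) with $b=0$, the argument above shows that $v\le v'$ implies $R_{v',\sigma}\subseteq R_{v,\sigma}$. So $R$ is defined by
$$\alpha\wedge\bigwedge_{v\models\alpha}\ \bigwedge_\sigma\Big(\bigwedge_{v(x)=1}x\ \to\ \Box_\sigma\chi_{v,\sigma}\Big).$$
The case $b=1$ is dual. ∎

Table 1 lists some consequences for the smallest base.

**Table 1.** Entailment for $\Delta=\{p,\neg p,p\leftrightarrow q\}$.

| Schemata | Complexity | Reason |
|---|---|---|
| $\Box_1p\vee\Box_1\neg p$ | $\mathbf{coNP}$-complete | not separable |
| $p\to\Box_1q$ and $p\vee q$ | $\mathbf{coNP}$-complete | not separable |
| $\Box_1(p_1\vee p_2\vee p_3)$ and $\Box_1(\neg p_1\vee\neg p_2\vee\neg p_3)$ | $\mathbf{coNP}$-complete | not Schaefer |
| all literals prefixed by at most $d$ modal operators | in $\mathbf P$ | nested Horn |
| $\Box_1(p_1\oplus p_2\oplus p_3)$, $\Box_2(p_1\wedge p_2\to p_3)$, $\Box_1p\to\Box_2q$ and $\Box_2p\to\Box_1q$ | in $\mathbf P$ | nested Horn |

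Beyond positive schemata, the criterion of Theorem 3.1 is strictly more general than the nested Horn form.

**Example 2.** The schema $\Box_1(p\oplus q)\to(\Box_1p\vee\Box_1\neg p)$ forbids exactly one set of successor valuations, $\{01,10\}$. It is not nested Horn, because $g$-Horn formulas are closed under uniting the successor sets of two types with the same valuation.

Nevertheless, the operation $f$ with all labels $\mathrm{and}$ preserves it. If the result had the forbidden set, each argument would have $\{01\}$ or $\{10\}$, and both would occur. The new branch would then have valuation $00$, a contradiction. So both conditions hold for the smallest base, and entailment is in $\mathbf P$.

## 7 Application to MAEP

Let $\exists Q.\psi$ denote the result of forgetting $Q$ in $\psi$, that is, the strongest consequence of $\psi$ in which no variable of $Q$ occurs. It always exists in $\mathsf K_n$ (see Fang, Liu, and van Ditmarsch 2016). As in the existential closures of Marquis (2011), we leave this operation unevaluated.

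**Definition 7.1.** The language $\mathsf{SDNF}_\Delta[\Gamma]$ consists of disjunctions of expressions $\exists Q.(\phi\wedge\psi)$, where $\phi$ is a $\Gamma$-KB and $\psi\in\mathsf{SDNF}_\Delta$.

This language contains $\mathsf{SDNF}_\Delta$, so it expresses every formula.

**Proposition 7.1.** *If both conditions of Definition 3.4 hold, then $\mathsf{SDNF}_\Delta[\Gamma]$ supports satisfiability, entailment of $\Delta$-clauses, bounded conjunction, disjunction and forgetting in polynomial time.*

*Proof.* Rename the forgotten variables apart from all others. Disjunction is immediate. Forgetting distributes over disjunction and enlarges $Q$. For conjunction, we use
$$\exists Q.\theta\wedge\exists Q'.\theta'\equiv\exists(Q\cup Q').(\theta\wedge\theta').$$
We concatenate the KBs and conjoin the two $\mathsf{SDNF}_\Delta$ formulas, which takes polynomial time (Fang et al. 2018, Proposition 5.5).

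Finally, $\exists Q.(\phi\wedge\psi)\models\neg t$ iff $\phi\wedge\psi\wedge t$ is unsatisfiable. Convert $\psi\wedge t$ into $\mathsf{SDNF}_\Delta$ and apply Proposition 5.1 to each disjunct. Taking $t=\top$ decides satisfiability. ∎

The gain in size can be exponential, already for the nested Horn schema $\Box_1p\to\Box_1q$.

**Proposition 7.2.** *Every $\mathsf{SDNF}$ formula equivalent to $\bigwedge_{j=1}^m(\Box_1p_j\to\Box_1q_j)$ has at least $2^m$ terms, whatever its propositional language.*

*Proof.* For $T\subseteq\{1,\dots,m\}$, define two worlds without successors. In $w_T$, all $q_j$ hold, and $p_j$ holds iff $j\in T$. In $w'_T$, all $p_j$ hold, and $q_j$ holds iff $j\in T$. Let $M_T$ have a root with a fixed valuation, whose only successors are $w_T$ and $w'_T$, both for agent 1. Then $M_T$ satisfies the formula.

Suppose that $M_T$ and $M_{T'}$ satisfy the same term, with $j\in T\setminus T'$. Adding $w'_{T'}$ as a successor in $M_T$ keeps the term true. But it falsifies $\Box_1p_j\to\Box_1q_j$. ∎

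In the planning model of Fang et al. (2018), a sensing action conjoins its result to the KB. An ontic action conjoins the agents' knowledge of its effect, forgets the old variables, and renames the new ones.

Suppose that the initial KB is in $\mathsf{SDNF}_\Delta$ and that every conjoined formula is a $\Gamma$-KB. The current KB then remains a single expression $\exists Q.(\phi\wedge\psi)$. Up to renaming, each step only appends to $\phi$ and $Q$. If the criterion holds, any goal or precondition that is a conjunction of $\Delta$-clauses can be checked in time polynomial in the size of the task and the *length of the whole action sequence*. If the criterion fails, this check is $\mathbf{coNP}$-hard already after a sequence of sensing results drawn from $\Gamma$.

## 8 Extension to $\mathsf{KD}_n$, $\mathsf{K45}_n$ and $\mathsf{KD45}_n$

In $\mathsf{KD}_n$ the accessibility relations are serial. In $\mathsf{K45}_n$ they are transitive and Euclidean, and in $\mathsf{KD45}_n$ they have all three properties.

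A formula is *alternating* if no modal operator lies directly within the scope of an operator of the same agent. In $\mathsf{K45}_n$ and $\mathsf{KD45}_n$, every formula has an alternating equivalent (Hales, French, and Davies 2012; Fang et al. 2018, Proposition 7.1). For these two logics, we take the schemata in alternating form and restrict the queries to alternating $\Delta$-clauses.

We adapt the shapes as follows. For $\mathsf{K45}_n$ and $\mathsf{KD45}_n$, agent $i$ is omitted at every $i$-child. For $\mathsf{KD}_n$ and $\mathsf{KD45}_n$, a node of positive rank has exactly one child for each agent that is not omitted. Each serial logic thus has a single shape, whose nodes are sequences of agents.

**Theorem 8.1.** *With these shapes and queries, Theorems 3.1 and 6.1 hold for $\mathsf{KD}_n$, $\mathsf{K45}_n$ and $\mathsf{KD45}_n$.*

*Proof.* The logic enters the proofs only through the realization of types, Lemma 3.2 and membership in $\mathbf{coNP}$. The other arguments concern types on a fixed finite tree.

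For $\mathsf{KD}_n$, types are realized by trees with loops at the leaves. The satisfiability test for a term must also check that each $\beta_i$ is satisfiable. In the small model, we keep one more successor per agent. Beyond distance $d$, we use a single looping world for the agents that the assigned subterm does not mention. The model remains polynomial.

An alternating formula is satisfiable in $\mathsf{K45}_n$ iff it is satisfiable in $\mathsf K_n$, and likewise for $\mathsf{KD45}_n$ and $\mathsf{KD}_n$. To see this, unravel a model into a tree. At each world entered by an $i$-edge, replace its $i$-successors by all the $i$-successors of its parent. The new relations are transitive and Euclidean, and they are serial if the old ones were. Alternating formulas evaluated at the root never inspect the changed edges.

So it suffices to reason about alternating formulas in $\mathsf K_n$ or $\mathsf{KD}_n$. Their truth up to depth $d$ depends only on types over the adapted shapes. Both translations of Lemma 3.2 apply with agent $i$ omitted at $i$-children, and the first produces alternating terms. ∎

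## 9 Conclusions

We have classified clausal entailment for every finite set of epistemic schemata in four standard logics, over every finite base containing literals and equivalences, with alternating queries in the introspective logics. Hardness has only two sources: a failure of separability, or a failure of Schaefer's condition, at some nesting of agents. If neither occurs, facts can be accumulated without limit and entailment stays polynomial. If either occurs, no target language gives a polynomial-size compilation unless $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$.

Several questions remain. We have shown the criterion decidable only for positive schemata. Our proofs use equivalences between variables in the base, and they do not cover $\mathsf{S5}_n$. The degree of the polynomial in Section 5 depends on the depth and arity of the schemata and on the number of agents, so a practical planner would need specialized algorithms.
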